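# Sharp Limits of Thompson Sampling for Online Learning with Censored Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen et al. (2025) propose Thompson Sampling (TS) for online learning with censored feedback. For Weibull demand, they state an $O(\sqrt T\ln T)$ regret bound under Lipschitz and monotonicity conditions on the loss and the optimal order. We determine the exact worst-case rates under the pointwise form of these conditions. The answer depends on the Weibull shape $k$. For $k\le2$, the regret of TS is of order $T^{k/(k+2)}$, and no policy does better. For $k>2$, the minimax regret is of order $\sqrt T$, but that of TS is of order $T^{1-1/k}$. TS already fails on a fixed newsvendor problem with quadratic costs, where its regret exponent is at least $k/(k+2)$ under every fixed prior. For $k>2$, every rate-optimal policy for that problem must place $\Omega(\sqrt T)$ large orders when the optimal order is zero. A variant of TS, which orders at capacity with a probability set by the disagreement between two posterior samples, attains the minimax rate for every $k$.

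## 1 Introduction

In the repeated newsvendor problem, a retailer learns about demand from sales, and sales cannot exceed the stock. Chen et al. (2025) analyze TS for this problem with Weibull demand and a Gamma prior. They treat it as one instance of **online learning with censored feedback**, where the loss is general and the learner sees the minimum of its action and a random variable. Their account rests on two ideas:

1. Large exploration: large orders reveal more about demand, at a higher immediate cost.
2. Automatic compensation: stockouts move the posterior toward larger demand, so TS raises its orders by itself.

Their Theorem 3 concludes that TS has regret $O(\sqrt T\ln T)$ when regret is Lipschitz in the action and the optimal action is monotone and Lipschitz in the parameter. The argument passes through a positive lower bound on the orders, which these assumptions do not supply. If a product is barely worth stocking, its optimal order is close to zero, and an order $y$ reveals demand with probability only about $y^k$. We determine when automatic compensation suffices and when deliberate large exploration is needed.

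### 1.1 Main Contributions

The table gives the worst-case regret for Lipschitz losses. Every entry is tight up to a constant factor.

| Optimal order | Policy | $k\le 2$ | $k>2$ |
|---|---|---|---|
| monotone and Lipschitz | best possible | $T^{k/(k+2)}$ | $T^{1/2}$ |
| monotone and Lipschitz | TS | $T^{k/(k+2)}$ | $T^{1-1/k}$ |
| monotone only | best possible | $T^{1/2}$ | $T^{(2k-2)/(3k-2)}$ |
| monotone only | TS | $T^{1/2}$ | $T^{1-1/k}$ |

#### 1.1.1 Lower Bounds under Weibull Distribution

**A Threshold at $k=2$.** For exponential demand, the $\sqrt T$ guarantee improves to $T^{1/3}$ and no further. For $k>2$, which includes the nearly normal Weibull distributions, it fails by a polynomial factor.

**No Prior Repairs TS.** Consider a newsvendor with a linear purchase cost and quadratic overage and shortage costs. At the break-even parameter, TS with a Gamma prior has regret of exact order $T^{k/(k+2)}$. No fixed prior on $(0,\infty)$ gives a smaller worst-case exponent. At $k=4$, this is $T^{2/3}$ against an achievable $T^{1/2}$.

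**Large Exploration Is Necessary.** For $k>2$, a policy with $O(\sqrt T)$ worst-case regret on this problem must place $\Omega(\sqrt T)$ orders of constant size at break-even, where the optimal order is zero.

#### 1.1.2 Matching Upper Bounds

We analyze TS without a lower bound on its orders, by measuring time in uncensored observations. The same analysis shows that a simple variant is minimax optimal for every $k$. The variant has no tuning parameter and does not use the horizon.

### 1.2 Related Work

**Censored Newsvendor Literature.** With linear costs, sales reveal a stochastic gradient of the cost, which gives $O(\sqrt T)$ regret (Huh and Rusmevichientong, 2009). Besbes and Muharremoglu (2013) and Besbes et al. (2022) find little need for deliberate exploration in the continuous-demand models they study. Mukherjee et al. (2026) prove $\tilde O(\sqrt T)$ Bayesian regret for TS with bounded demand, using the convex bandit result of Bakhtiari et al. (2025). These results concern linear costs, and our lower bounds do not conflict with them. For general losses, the closest result is Theorem 3 of Chen et al. (2025), which has no accompanying lower bound.

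**Uninformative Actions.** TS can fail when the informative action is never optimal (Russo and Van Roy, 2018; Lattimore and Szepesvári, 2019). Our Theorem 2 is a quantitative version of that observation. Theorem 1 needs a different argument, because in the quadratic newsvendor every order is optimal for some parameter and every positive order is informative. The zero order resembles the uninformative price of Harrison et al. (2012) and Broder and Rusmevichientong (2012), and our two-point bounds follow the strategy of the latter paper. Lattimore (2022) constructs partial monitoring games with a continuum of regret exponents. Here such a continuum comes from the demand distribution.

**Thompson Sampling Regret Analysis.** Charging bad samples to the inverse probability of a favorable sample is an idea of Agrawal and Goyal (2013). Liu and Li (2016) use the fact that the inverse posterior weight of the true model is a martingale. We combine these ideas with martingales for censored Weibull data, as used by Chuang and Kim (2023). Buying information when posterior samples disagree goes back to query by committee (Seung et al., 1992).

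## 2 Model Setup and the Thompson Sampling Algorithm

### 2.1 Online Learning with Censored Feedback

Demands $D_t$ are i.i.d. with distribution $F_{\theta_\star}(x)=1-e^{-\theta_\star x^k}$. The shape $k>0$ is known. The unknown $\theta_\star$ lies in $\Theta=[\underline\theta,\bar\theta]$, where $0<\underline\theta<\bar\theta$. Mean demand is $\mu(\theta)=\Gamma(1+1/k)\theta^{-1/k}$.

In period $t$, the retailer orders $y_t\in[0,1]$, with capacity normalized to one. It observes only $Y_t=D_t\wedge y_t$ and $\delta_t=\mathbf 1[D_t<y_t]$.

A *problem* consists of a known loss $l(y,x)$ with finite expectation $g(y,\theta)=\mathbb E_\theta\, l(y,D)$, and a minimizer $A(\theta)$ of $g(\cdot,\theta)$ on $[0,1]$ for each $\theta>0$. Put $\Delta(y,\theta)=g(y,\theta)-g(A(\theta),\theta)$. The regret of a policy $\pi$ is
$$\operatorname{Regret}(T,\pi,\theta_\star)=\mathbb E_{\theta_\star}\sum_{t=1}^T\Delta(y_t,\theta_\star).$$
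We write $R(T,\pi)$ for its supremum over $\theta_\star\in\Theta$.

**Assumption 1.** $|l(y,x)-l(y',x)|\le C_1(1+x)|y-y'|$.

**Assumption 2.** $A(\theta)$ is nondecreasing in $1/\theta$.

**Assumption 3.** $|A(\theta)-A(\theta_\star)|\le C_2|1/\theta-1/\theta_\star|$ for all $\theta>0$ and $\theta_\star\in\Theta$.

Let $\mathcal P$ be the class of problems satisfying all three assumptions, for fixed $C_1,C_2>0$. Chen et al. (2025, Assumptions 4 and 5) phrase their Lipschitz conditions in terms of expected actions along a run of TS. We use pointwise versions, which are properties of the problem alone and so allow different policies to be compared.

Throughout, $c$ and $C$ are positive constants that may change between occurrences. They may depend on $k,\Theta,C_1,C_2$, the prior, fixed exponents, and the constants in Definition 1 below. They never depend on $T$ or $\theta_\star$. The symbol $\asymp$ means equality up to such constants.

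### 2.2 Preliminaries

We identify a parameter $\theta$ with $s=\ln(\theta/\theta_\star)$, and write $\mathbb P_t$ for probability given the first $t$ periods. Let $\psi(s)=e^s-1-s$. For $w,y\in[0,1]$,
$$\psi(s)\le w^2\ \text{ if }|s|\le w,\qquad \psi(s)\ge w^2/3\ \text{ if }|s|\ge w,\qquad cy^k\le F_{\theta_\star}(y)\le \bar\theta y^k. \tag{1}$$
The lemmas in this subsection hold for every policy. All lemmas are proved in the Appendix.

**Likelihood Function.** Let $N_t=\sum_{i\le t}\delta_i$ and $B_t=\sum_{i\le t}Y_i^k$. The likelihood ratio of $\theta_\star e^s$ to $\theta_\star$ is the mean-one martingale
$$L_t(s)=\exp\{N_ts-\theta_\star B_t(e^s-1)\}=\exp\{(N_t-\theta_\star B_t)s-\theta_\star B_t\psi(s)\}. \tag{2}$$

**Lemma 1.**

(a) $\mathbb E[\theta_\star B_t]=\mathbb E(N_t-\theta_\star B_t)^2=\mathbb EN_t$.

(b) For $n\ge1$ and $z>0$,
$$\mathbb P\big(\exists t:\ N_t=n,\ n\psi(\ln(\theta_\star B_t/n))\ge z\big)\le2e^{-z}.$$

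**Posterior Update.** By a *Gamma prior* we mean $\rho_0=\operatorname{Gamma}(\alpha_0,\beta_0)$ with fixed $\alpha_0\ge1$ and $\beta_0>0$. The posterior is $\rho_t=\operatorname{Gamma}(\alpha_t,\beta_t)$, with $\alpha_t=\alpha_0+N_t$ and $\beta_t=\beta_0+B_t$ (Braden and Freimer, 1991). Let $\varphi_t$ be the posterior density of $s$, and define
$$V_t=\alpha_t\psi\big(\ln(\theta_\star\beta_t/\alpha_t)\big),\qquad \omega_t=\min\{\rho_t(s\le0),\rho_t(s\ge0)\}.$$
Thus $V_t$ measures how badly the posterior is centered, and $\omega_t$ is its mass on the lighter side of the truth.

**Lemma 2.**

(a) For $|s|\le1$, $\ \varphi_t(s)\ge\frac13\sqrt{\alpha_t}\exp\{-V_t-6|s|\sqrt{\alpha_t}(1+V_t)-\alpha_ts^2\}$.

(b) $\omega_t\ge ce^{-V_t}/(1+V_t)$.

(c) For $v\in[0,1]$, $\ \rho_t(|s|\ge v)\le2\exp\{V_t-\alpha_tv^2/12\}$.

**Blocks of Uncensored Observations.** For $j\ge0$, let
$$\mathcal T_j=\{0\le t<T:\ 2^j\le N_t+1<2^{j+1}\},\qquad V_j^*=\max_{t\in\mathcal T_j}V_t .$$
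Empty maxima are zero. On $\mathcal T_j$ we have $2^j\le\alpha_t\le C2^j$.

**Lemma 3.** For each $\lambda\in(0,1)$, $\ \sup_j\mathbb Ee^{\lambda V_j^*}\le C$.

**Lemma 4.** Let $q_t\in[0,1]$ and $W_t>0$ be adapted, and let $\zeta>0$. Suppose $\mathbb P_t(\delta_{t+1}=1)\ge\zeta q_t/W_t$ whenever $t\in\mathcal T_j$. Then, for $\lambda\in(0,1)$,
$$\mathbb E\sum_{t\in\mathcal T_j}q_t\le2T\Big(\frac{2^j}{T\zeta}\Big)^\lambda\,\mathbb E\max_{t\in\mathcal T_j}W_t^\lambda .$$

### 2.3 Algorithm: Thompson Sampling with Large Exploration

> **Algorithm 1.** Input: a prior $\rho_0$ and a rule for $\xi_t\in[0,1]$. For $t=1,2,\dots$:
>
> 1. Draw $\theta_t$ and $\theta_t'$ independently from $\rho_{t-1}$.
> 2. With probability $\xi_t$, order $y_t=1$. Otherwise order $y_t=A(\theta_t)$.
> 3. Observe $(Y_t,\delta_t)$ and update the posterior to $\rho_t$.

The rule $\xi_t=0$ gives TS. We call the algorithm with
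$$\xi_t=\big(A(\theta_t)-A(\theta_t')\big)^2$$
*TS with large exploration* (TS-LE).

## 3 Regret Lower Bounds for Weibull Distribution

Our main examples are problems whose optimal order falls to zero at some parameter.

**Definition 1.** A problem in $\mathcal P$ is a *break-even problem of order $m\ge1$* if there are $\vartheta_0>0$, $c_0\in(0,1]$ and $v_0\in(0,c_0^2/2]$ with the following property. Write $\vartheta_v=\vartheta_0e^{-v}$. For each $v\in[0,v_0]$, we have $\vartheta_v\in\Theta$, the function $g(\cdot,\vartheta_v)$ is continuously differentiable, and
$$c_0y^{1/m}-v/c_0\ \le\ \partial_yg(y,\vartheta_v)\ \le\ y^{1/m}/c_0-c_0v\qquad(0\le y\le1).$$

**Example 1 (quadratic newsvendor).** Let $b,h,p>0$ and
$$l(y,x)=by+h\big((y-x)^+\big)^2+p\big((x-y)^+\big)^2.$$
Suppose $2p\mu(\vartheta_0)=b$ for some $\vartheta_0\in(\underline\theta,\bar\theta]$. For suitable $C_1,C_2$, this is a break-even problem of order one.

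**Example 2.** Fix any $C_1,C_2>0$, $m\ge1$ and $\vartheta_0\in(\underline\theta,\bar\theta]$. For small $\iota>0$, the loss
$$l(y,x)=\iota\Big[\tfrac m{m+1}y^{1+1/m}-\iota y\big(x-\mu(\vartheta_0)\big)\Big]$$
defines a break-even problem of order $m$.

Appendix A.7 verifies both examples.

**Theorem 1.** Fix a break-even problem of order $m$, and let $\gamma_m=1-\frac{m+1}{km+2}$.

(a) *All policies.* If $m=1$ and $T$ is large, every policy has $R(T,\pi)\ge cT^{\min\{k/(k+2),\,1/2\}}$.

(b) *TS at a fixed parameter.* With a Gamma prior and large $T$, $\operatorname{Regret}(T,\mathrm{TS},\vartheta_0)\ge cT^{\gamma_m}$. The same bound holds at $\vartheta_v$ for $0\le v\le cT^{-1/(km+2)}$.

(c) *TS with any prior.* For every probability measure $\rho_0$ on $(0,\infty)$ that does not depend on $T$,
$$\limsup_{T\to\infty}\frac{\ln R(T,\mathrm{TS})}{\ln T}\ge\gamma_m .$$

(d) *Necessity of large orders.* Let $m=1$ and $k>2$. For each $Q>0$ there is $a>0$ such that, for large $T$, every policy with $R(T,\pi)\le Q\sqrt T$ satisfies
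$$\mathbb E_{\vartheta_0}\#\{t\le T:y_t>a\}\ge a\sqrt T.$$

Note that $\gamma_1=k/(k+2)$ and that $\gamma_m\to1-1/k$ as $m\to\infty$. The limiting exponent is attained if the problem may depend on the horizon.

**Theorem 2.** For every large $T$ there is a problem in $\mathcal P$, with $A(\theta)>0$ for all $\theta$, on which every policy that never orders above $\sup_\theta A(\theta)$ has $R(T,\pi)\ge cT^{1-1/k}$.

Theorem 2 covers TS with any prior, including horizon-dependent priors such as that of Chen et al. (2025). The proofs use three key steps.

### 3.1 Key Step 1: Two-Point Comparison

A policy needs about $v^{-2}$ uncensored observations to separate parameters at distance $v$.

**Lemma 5.** Let $\theta,\theta'\in\Theta$ with $|\ln(\theta'/\theta)|=v\le1$. Suppose $\Delta(y,\theta)+\Delta(y,\theta')\ge d$ for every order $y$ that $\pi$ can place. If $v^2\,\mathbb E_\theta N_T\le1/2$, then $R(T,\pi)\ge Td/8$.

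### 3.2 Key Step 2: Regret near Break-Even

**Lemma 6.** In a break-even problem of order $m$, let $K=4/c_0^4$.

(a) $A(\vartheta_w)\asymp(w^+\wedge1)^m$ for all real $w$.

(b) If $0\le Kv\le w\le v_0$ and $w'\ge w$, then $\Delta(A(\vartheta_{w'}),\vartheta_v)\ge cw^{m+1}$.

(c) If $0<v\le v_0$ and $w\le v/K$, then $\Delta(A(\vartheta_w),\vartheta_v)\ge cv^{m+1}$.

(d) For $y\in[0,1]$ and $v\in[0,v_0]$, we have $\Delta(y,\vartheta_0)\ge cy^{1+1/m}$ and $\Delta(y,\vartheta_0)+\Delta(y,\vartheta_v)\ge cv^{m+1}$.

### 3.3 Key Step 3: The Limit of Automatic Compensation

Whatever its prior, TS stops placing a large order once the data refute the parameters that recommend it. This caps the information it collects.

**Lemma 7.** Run TS with an arbitrary prior $\rho_0$. Let $T\ge2$, $0<w\le1/4$ and $M=-\ln\rho_0(|s|\le w)$. Then
$$\mathbb EN_T\le6w^{-2}(M+\ln T)+4+\bar\theta\,T A(\theta_\star e^{-5w})^k .$$

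A prior can prolong exploration by making $M$ large. The proof of Theorem 1(c) shows that this is incompatible with low regret at earlier horizons.

### 3.4 Putting All Together

**Proof of Theorem 1(a).** Let $\kappa=\min\{k,2\}$, $\varepsilon=T^{-1/(\kappa+2)}$ and $R=R(T,\pi)$. The claim is $R\ge cT\varepsilon^2$, so we may assume $R\le T\varepsilon^2$. By (1), Jensen's inequality and Lemma 6(d),
$$\mathbb E_{\vartheta_0}N_T\le C\sum_t\mathbb E_{\vartheta_0}y_t^\kappa\le CT(R/T)^{\kappa/2}\le C\varepsilon^{-2}.$$
Lemma 5 therefore applies to $\vartheta_0$ and $\vartheta_v$, with $v$ a small multiple of $\varepsilon$ and $d=cv^2$. ∎

**Proof of Theorem 1(b).** Let $n=2^J$ and $w=n^{-1/2}\le v_0$, with $J$ chosen below. Take $\theta_\star=\vartheta_v$ with $0\le v\le w/K$. We show that TS completes block $J$ with good probability, and that doing so takes order $T$ periods.

For $t\in\mathcal T_j$ with $j\le J$, we have $\alpha_tw^2\le C$. Integrating Lemma 2(a) over $[-w-\frac12\alpha_t^{-1/2},-w]\subset[-1,0]$ gives
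$$\rho_t(s\le-w)\ge ce^{-C_3V_t} \tag{3}$$
for a constant $C_3\ge1$. By Lemma 6(a,b), a sample with $s\le-w$ produces an order of at least $cw^m$ and regret of at least $cw^{m+1}$. In particular,
$$\mathbb P_t(\delta_{t+1}=1)\ge cw^{km}e^{-C_3V_t}.$$

Apply Lemmas 3 and 4 with $q_t=1$, $W_t=e^{C_3V_t}$ and $\lambda=1/(2C_3)$ in the latter. Summing over blocks gives
$$\mathbb E\sum_{j\le J}|\mathcal T_j|\le CT(Tw^{km+2})^{-\lambda}.$$
Choose the largest $J$ for which the right side is at most $T/4$. Then $w\asymp T^{-1/(km+2)}$, so $w\le v_0$ for large $T$. If $N_T<2n-1$, the sum on the left equals $T$. Hence $N_T\ge2n-1$ with probability at least $3/4$, and on that event $\sum_{t\in\mathcal T_J}\delta_{t+1}=n$.

By Lemma 3, there is a constant $z_0$ with $\mathbb P(V_J^*\le z_0)\ge3/4$. Let $G_t=\mathbf 1[t\in\mathcal T_J,\ V_t\le z_0]$. Then $\mathbb E\sum_tG_t\delta_{t+1}\ge n/2$. When $G_t=1$, Lemmas 6(a) and 2(c) give
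$$\mathbb P_t(\delta_{t+1}=1)\le C\int\big(v+(|s|\wedge1)\big)^{km}d\rho_t\le Cw^{km}.$$
It follows that $\mathbb E\sum_tG_t\ge cnw^{-km}\ge cT$. By (3), when $G_t=1$ the conditional expected regret in period $t+1$ is at least $cw^{m+1}$. The total is at least $cTw^{m+1}\ge cT^{\gamma_m}$. ∎

**Proof of Theorem 1(c).** Suppose instead that $R(T,\mathrm{TS})=O(T^{1-r})$ with $r>(m+1)/(km+2)$. Choose $\tau$ with $(m+1)/r<\tau<km+2$. Set $v_j=2^{-j}$ and $T_j=\lceil v_j^{-\tau}\rceil$, so that
$$R(T_j,\mathrm{TS})=o\big(T_jv_j^{m+1}\big). \tag{4}$$
For large $j$, define
$$X_j=v_j^2\,\mathbb E_{\vartheta_{v_j}}N_{T_j},\qquad I_j=\{\vartheta_w:v_j/K\le w\le Kv_j\},\qquad M_j=-\ln\rho_0(I_j).$$
By (4), Lemma 5 and Lemma 6(d), $X_j>1/2$ for all large $j$. We obtain a contradiction by showing that $X_j\to0$.

*Low regret forces prior mass.* Take $\theta_\star=\vartheta_{v_j}$ with $j$ large. By Lemma 6(b,c), every sample outside $I_j$ has regret at least $cv_j^{m+1}$. By (4), some deterministic $t<T_j$ therefore satisfies $\mathbb P(\rho_t(I_j)\ge1/2)\ge1/2$. In particular, $M_j$ is finite for all large $j$.

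By Lemma 1(a) and Markov's inequality, each of
$$v_j^2\theta_\star B_t\le8X_j,\qquad v_j^2(N_t-\theta_\star B_t)^2\le8X_j$$
fails with probability at most $1/8$. So with positive probability both hold and $\rho_t(I_j)\ge1/2$. On $I_j\cup I_{j-1}$ we have $|s|\le2Kv_j$, so on this event (2) gives $|\ln L_t(s)|\le C(1+X_j)$. Hence
$$\frac12\le\rho_t(I_j)\le\frac{\int_{I_j}L_t\,d\rho_0}{\int_{I_{j-1}}L_t\,d\rho_0}\le\exp\{C(1+X_j)+M_{j-1}-M_j\}.$$
Thus there is $j_0$ with $M_{j_0}<\infty$ such that
$$M_j\le M_{j-1}+C(1+X_j)\qquad(j>j_0). \tag{5}$$

*Prior mass limits information.* Choose $\nu\in(0,1)$ with $\tau<2+\nu km$, and let $i=\lfloor\nu j\rfloor$. Apply Lemma 7 with $\theta_\star=\vartheta_{v_j}$ and $w=Kv_i$. Since $I_i\subset\{|s|\le w\}$, we have $M\le M_i$. With Lemma 6(a), this gives, for some $\eta>0$ and all large $j$,
$$X_j\le C(v_j/v_i)^2(M_i+j)+Cv_j^{2-\tau}v_i^{km}\le C2^{-\eta j}(M_i+j). \tag{6}$$

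*Combining the two.* Let $S_j=1+\sum_{j_0<j'\le j}(1+X_{j'})$. For large $j$ we have $j_0\le i\le j-1$, so (5) gives $M_i+j\le CS_{j-1}$. By (6),
$$X_j\le C2^{-\eta j}S_{j-1},\qquad S_j\le(1+C2^{-\eta j})S_{j-1}+1.$$
The product $\prod_j(1+C2^{-\eta j})$ converges. Hence $S_j=O(j)$ and $X_j\to0$. ∎

**Proof of Theorem 1(d).** Take $v=Q'T^{-1/4}$ and $d=cv^2$ from Lemma 6(d), with $Q'$ so large that $Td/8>Q\sqrt T$. Lemma 5 forces $\mathbb E_{\vartheta_0}N_T>\sqrt T/(2Q'^2)$. By (1) and Lemma 6(d), orders of size at most $a$ contribute at most
$$\bar\theta a^{k-2}\sum_t\mathbb E_{\vartheta_0}y_t^2\le Ca^{k-2}Q\sqrt T$$
to this expectation. Each larger order contributes at most one. Since $k>2$, the claim follows for small $a$. ∎

**Proof of Theorem 2.** Let $\eta=T^{-1/k}$ and
$$l(y,x)=C_1\Big[\int_0^y\min\{z/\eta,1\}\,dz-y\mathbf 1[x>1]\Big].$$
Then $A(\theta)=\eta e^{-\theta}$, which is increasing and $\eta$-Lipschitz in $1/\theta$. So the problem lies in $\mathcal P$ for large $T$. For $y\le\eta$,
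$$\Delta(y,\theta)=C_1(y-A(\theta))^2/(2\eta).$$
A policy with all $y_t\le\eta$ has $\mathbb EN_T\le\bar\theta T\eta^k=\bar\theta$. Apply Lemma 5 to $\bar\theta$ and $\bar\theta e^{-v}$, with $v$ a small constant and $d=c\eta$. ∎

**Remark (Bayesian regret).** The parameters in Theorem 1(b) have prior mass at least $cT^{-1/(km+2)}$. So TS has Bayesian regret at least $cT^{1-(m+2)/(km+2)}$ under its own Gamma prior. This exponent exceeds $1/2$ in Example 1 when $k>4$. In Example 2 it does so for every $k>2$, once $m$ is large.

## 4 Matching Regret Upper Bounds

**Theorem 3.** With a Gamma prior, uniformly over problems in $\mathcal P$,
$$R(T,\mathrm{TS})\le CT^{\max\{k/(k+2),\,1-1/k\}},\qquad R(T,\text{TS-LE})\le CT^{\min\{k/(k+2),\,1/2\}}.$$

Combining this with Theorem 1(a) for Example 2, and with Theorem 2, gives the first two rows of the table.

**Corollary 1.** As $T\to\infty$,
$$\sup_{\mathcal P}\inf_\pi R(T,\pi)\asymp T^{\min\{k/(k+2),\,1/2\}},\qquad \sup_{\mathcal P}R(T,\mathrm{TS})\asymp T^{\max\{k/(k+2),\,1-1/k\}}.$$
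In particular, TS is minimax rate-optimal on $\mathcal P$ if and only if $k\le2$.

### 4.1 Key Step 1: Regret of One Sample

Let $u(\theta)=|A(\theta)-A(\theta_\star)|$ be the error in the order, and let $v(\theta)=|s|\wedge1$ be the error in the parameter.

**Lemma 8.** Under Assumption 1, $\Delta(A(\theta),\theta_\star)\le Cu(\theta)v(\theta)$. Under Assumption 3, $u(\theta)\le Cv(\theta)$.

### 4.2 Key Step 2: Automatic Compensation without a Lower Bound on Orders

Let $S$ be a set of parameters on one side of $\theta_\star$, and suppose $u(\theta)\ge u>0$ on $S$. Consider the event that one of the two draws lies in $S$, the other lies on the opposite side of $\theta_\star$, and $\theta_{t+1}$ is the smaller of the two. Its conditional probability is at least $\rho_t(S)\omega_t$.

On this event, Assumption 2 gives $A(\theta_{t+1})-A(\theta'_{t+1})\ge u$. Hence $y_{t+1}\ge u$ under any rule for $\xi_{t+1}$. Under TS-LE we also have $y_{t+1}=1$ with probability at least $u^2$. By (1),
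$$\mathbb P_t(\delta_{t+1}=1)\ge cu^\kappa\rho_t(S)\,\omega_t,\qquad \kappa=\begin{cases}k&\text{for TS, or any other rule,}\\ \min\{k,2\}&\text{for TS-LE.}\end{cases} \tag{7}$$

### 4.3 Key Step 3: Counting Inaccurate Samples

**Lemma 9.** Let $S\subset\{|s|\ge v\}$ with $0<v\le1$, and let $\zeta>0$. Suppose $\mathbb P_t(\delta_{t+1}=1)\ge\zeta\rho_t(S)\omega_t$ for all $t<T$. Then, for each $\lambda\in(0,1)$,
$$\sum_{t<T}\mathbb E\rho_t(S)\le CT(T\zeta v^2)^{-\lambda}.$$

### 4.4 Putting All Together

**Proof of Theorem 3.** For $z>0$ and either sign, let
$$S_z^\pm=\{\theta:\ \pm s>0,\ u(\theta)v(\theta)>z\}.$$
If this set is nonempty, let $u_z$ and $v_z$ be the infima of $u$ and $v$ on it. Both functions are nondecreasing in $|s|$ on each side of $\theta_\star$, so $u_zv_z\ge z$. Moreover, $u_z,v_z\le1$ and $u_z\le Cv_z$.

If $\kappa\ge2$, then $u_z^\kappa v_z^2\ge z^\kappa$. If $\kappa\le2$, then
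$$u_z^\kappa v_z^2=(u_zv_z)^{1+\kappa/2}(v_z/u_z)^{1-\kappa/2}\ge cz^{1+\kappa/2}.$$
In both cases,
$$u_z^\kappa v_z^2\ge cz^\sigma,\qquad \sigma=\max\{\kappa,1+\kappa/2\}>1. \tag{8}$$
Fix $\lambda\in(1/\sigma,1)$. By (7), (8) and Lemma 9,
$$\sum_{t=1}^T\mathbb E\,u(\theta_t)v(\theta_t)=\int_0^\infty\sum_\pm\sum_{t<T}\mathbb E\rho_t(S_z^\pm)\,dz\le CT\int_0^\infty\min\{1,(Tz^\sigma)^{-\lambda}\}\,dz\le CT^{1-1/\sigma}. \tag{9}$$
By Lemma 8, this bounds the regret of the sampled orders.

Under TS-LE, each order at capacity costs at most $C$, and
$$\mathbb E\xi_t\le4\,\mathbb Eu(\theta_t)^2\le C\,\mathbb Eu(\theta_t)v(\theta_t).$$
So (9) bounds the cost of these orders too. Substituting the two values of $\kappa$ proves the theorem. ∎

**Remark.** Take $\theta_\star=\vartheta_0$ in a break-even problem. By Lemma 6(a), $u\asymp v^m$ on one side and $u=0$ on the other. For TS, the inequality in (8) then holds with $\sigma=(km+2)/(m+1)$. Together with Theorem 1(b), this gives $\operatorname{Regret}(T,\mathrm{TS},\vartheta_0)\asymp T^{\gamma_m}$ whenever $\gamma_m>0$.

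## 5 Extension beyond Lipschitz Optimal Orders

Optimal orders can jump, for example under quantity discounts. Let $\mathcal P_0$ be the class of problems satisfying only Assumptions 1 and 2.

**Theorem 4.** Let $\bar k=\max\{k,2\}$, and run TS with a Gamma prior. As $T\to\infty$,
$$\sup_{\mathcal P_0}\inf_\pi R(T,\pi)\asymp T^{(2\bar k-2)/(3\bar k-2)},\qquad \sup_{\mathcal P_0}R(T,\mathrm{TS})\asymp T^{1-1/\bar k}.$$

**Step 1: Lower Bounds.** Fix $\vartheta_0$ in the interior of $\Theta$ and $u\in(0,1]$. Let
$$l(y,x)=C_1\big[(y\wedge u)(e^{-\vartheta_0}-\mathbf 1[x>1])+(y-u)^+\big],\qquad A(\theta)=u\mathbf 1[\theta<\vartheta_0].$$
This problem lies in $\mathcal P_0$. For small $v$, the parameters $\vartheta_0e^{\pm v/2}$ satisfy the separation condition of Lemma 5 with $d=cuv$.

For $k\le2$, take $u=1$ and $v=(2T)^{-1/2}$. This gives $R(T,\pi)\ge c\sqrt T$.

For $k>2$, take $u=T^{-1/(3k-2)}$, so that $Tu^k=u^{2-2k}=T^{(2k-2)/(3k-2)}$. We may assume $R(T,\pi)\le Tu^k$. Since $y^k\le(2u)^k+2(y-u)^+$ and $\Delta(y,\theta)\ge C_1(y-u)^+$,
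$$\mathbb EN_T\le C\big(Tu^k+R(T,\pi)\big)\le Cu^{2-2k}.$$
Lemma 5, with $v$ a small multiple of $u^{k-1}$, gives $R(T,\pi)\ge cTu^k$. The lower bound for TS when $k>2$ is Theorem 2.

**Step 2: Upper Bound for TS.** Without Assumption 3, we still have $u_z^kv_z^2\ge z^{\bar k}$. So (9) holds with $\sigma=\bar k$. This also gives the minimax upper bound for $k\le2$.

**Step 3: Minimax Upper Bound for $k>2$.** Run Algorithm 1 with the constant rule $\xi_t=\xi=T^{-k/(3k-2)}$. Besides (7), we now have $\mathbb P_t(\delta_{t+1}=1)\ge c\xi$. Lemma 9 therefore applies to $S_z^\pm$ with
$$\zeta=c\max\{u_z^k,\xi\}\ge cu_z^2\xi^{1-2/k}.$$
Hence $T\zeta v_z^2\ge cT\xi^{1-2/k}z^2=c(z/\xi)^2$. Integrating as in (9) with $\lambda>1/2$ bounds the regret of the sampled orders by $CT\xi$. Orders at capacity also cost at most $CT\xi$, and $T\xi=T^{(2k-2)/(3k-2)}$. ∎

## 6 Conclusions

For general losses under censored Weibull feedback, automatic compensation gives the optimal worst-case rate exactly when $k\le2$. In the quadratic newsvendor at break-even, an order $y$ costs about $y^2$ and yields information about $y^k$. For $k>2$, information is therefore cheapest when bought through rare large orders. TS stops placing such orders once they are no longer plausibly optimal, and no fixed prior prevents this. TS-LE continues to place them, and attains the minimax rate.

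Our upper bounds use a capacity limit, a known shape and a monotone optimal order. Theorem 1(c) bounds the exponent for arbitrary priors but does not rule out subpolynomial gains. Sharp rates with an unknown shape remain open.

## A Appendix

We use Ville's inequality: a nonnegative martingale $Z$ satisfies $\mathbb P(\sup_tZ_t\ge x)\le\mathbb EZ_0/x$.

### A.1 Proof for Lemma 1

(a) Condition on the past and on $y_t$, and put $a=\theta_\star y_t^k$. The variable $\theta_\star D_t^k$ is standard exponential. So $\delta_t-\theta_\star Y_t^k$ has first and second moments
$$\int_0^a(1-x)e^{-x}dx-ae^{-a}=0,\qquad \int_0^a(1-x)^2e^{-x}dx+a^2e^{-a}=1-e^{-a}.$$
The latter is the conditional mean of $\delta_t$. Summing these martingale differences proves (a).

(b) Let $r_-<1<r_+$ solve $n\psi(\ln r)=z$. The event requires a time with $N_t=n$ and either $\theta_\star B_t\ge nr_+$ or $\theta_\star B_t\le nr_-$. For the corresponding $r$,
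$$\ln L_t(-\ln r)=-n\ln r+\theta_\star B_t(1-1/r)\ge n(r-1-\ln r)=z.$$
Apply Ville's inequality to the two martingales $L_t(-\ln r_\pm)$. ∎

### A.2 Proof for Lemma 2

Drop the index $t$, and let $r=\theta_\star\beta/\alpha$. A change of variables gives
$$\varphi(s)=\chi(\alpha)e^{-\alpha\psi(s+\ln r)},\qquad \chi(\alpha)=\alpha^\alpha e^{-\alpha}/\Gamma(\alpha).$$
Stirling's bounds give $\sqrt\alpha/3\le\chi(\alpha)\le\sqrt{\alpha/(2\pi)}$ for $\alpha\ge1$.

(a) We have the identity
$$\alpha\psi(s+\ln r)=V+\alpha(r-1)(e^s-1)+\alpha\psi(s).$$
Also $V/\alpha=\int_1^r(1-1/x)\,dx\ge(r-1)^2/(2+2|r-1|)$. Solving this quadratic inequality gives
$$\alpha|r-1|\le\sqrt{2\alpha V}+2V\le3\sqrt\alpha(1+V).$$
Now use $|e^s-1|\le2|s|$ and $\psi(s)\le s^2$ for $|s|\le1$.

(b) Integrate (a) over the interval of length $1/(\sqrt\alpha(1+V))$ on either side of zero.

(c) If $|\ln r|\ge v/2$, then $V\ge\alpha v^2/12$ by (1), and the bound is trivial. Otherwise, $|s|\ge v$ implies $|s+\ln r|\ge v/2$. Since $e^{s+\ln r}$ has law $\operatorname{Gamma}(\alpha,\alpha)$, the Chernoff bound shows that this has probability at most
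$$e^{-\alpha\psi(v/2)}+e^{-\alpha\psi(-v/2)}\le2e^{-\alpha v^2/12}.\qquad∎$$

### A.3 Proof for Lemma 3

We use twice that $\mathbb P(X\ge x)\le a/x$ for all $x>0$ implies $\mathbb EX^\lambda\le a^\lambda/(1-\lambda)$ for nonnegative $X$.

By Bayes' rule,
$$\frac{e^{V_t}}{\chi(\alpha_t)}=\frac1{\varphi_t(0)}=\frac1{\varphi_0(0)}\int L_t(s)\varphi_0(s)\,ds,$$
which is a nonnegative martingale. Let $t_j$ be the first time in $\mathcal T_j$, with $t_j=\infty$ if the block is empty. This is a stopping time. Within the block, $\alpha_t\le2\alpha_{t_j}$ and hence $\chi(\alpha_t)\le2\chi(\alpha_{t_j})$. On $\{t_j<\infty\}$, Ville's inequality gives $\mathbb P_{t_j}(e^{V_j^*}\ge x)\le2e^{V_{t_j}}/x$. Therefore
$$\mathbb Ee^{\lambda V_j^*}\le1+\frac2{1-\lambda}\mathbb E\big[e^{\lambda V_{t_j}};\,t_j<\infty\big].$$

For $j=0$ we have $V_{t_j}=V_0$, which is bounded over $\Theta$. For $j\ge1$ we have $N_{t_j}=n:=2^j-1$. The function $(x,a)\mapsto a\psi(\ln(x/a))$ is convex and positively homogeneous, hence subadditive. Thus
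$$V_{t_j}\le V_0+n\psi\big(\ln(\theta_\star B_{t_j}/n)\big).$$
Lemma 1(b) now bounds the last expectation by $2e^{\lambda V_0}/(1-\lambda)$. ∎

### A.4 Proof for Lemma 4

Let $W=\max_{t\in\mathcal T_j}W_t$ and $a=T\zeta2^{-j}$. For $t\in\mathcal T_j$,
$$q_t\le\mathbf 1[W_t>a]+\zeta^{-1}(W_t\wedge a)\,\mathbb P_t(\delta_{t+1}=1).$$
Both $W_t$ and the event $\{t\in\mathcal T_j\}$ are known at time $t$. In expectation we may therefore replace the conditional probability by $\delta_{t+1}$. Since $\sum_{t\in\mathcal T_j}\delta_{t+1}\le2^j$,
$$\mathbb E\sum_{t\in\mathcal T_j}q_t\le T\,\mathbb P(W>a)+\zeta^{-1}2^j\,\mathbb E[W\wedge a]\le2Ta^{-\lambda}\,\mathbb EW^\lambda.\qquad∎$$

### A.5 Proof for Lemma 5

By (2) and Lemma 1(a), the relative entropy of the history under $\theta$ with respect to $\theta'$ equals $\psi(\pm v)\,\mathbb E_\theta N_T\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

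Let $E_t=\{\Delta(y_t,\theta)\ge d/2\}$. Then $\mathbb P_\theta(E_t)+\mathbb P_{\theta'}(E_t^c)\ge1/2$, and $\Delta(y_t,\theta')\ge d/2$ on $E_t^c$. The two regrets therefore sum to at least $Td/4$. ∎

### A.6 Proof for Lemma 6

For $v\in[0,v_0]$, the signs of the derivative bounds in Definition 1 give
$$(c_0^2v)^m\le A(\vartheta_v)\le(v/c_0^2)^m.$$
Monotonicity and $0\le A\le1$ then give (a).

The derivative is at least $c_0y^{1/m}/2$ when $y\ge(2v/c_0^2)^m$. Integrating over $[y/2,y]$ gives
$$\Delta(y,\vartheta_v)\ge cy^{1+1/m}\quad\text{if }y\ge2(2v/c_0^2)^m. \tag{10}$$
The derivative is at most $-c_0v/2$ when $y\le y_-:=(c_0^2v/2)^m$. Integrating over $[y,y_-]$ gives
$$\Delta(y,\vartheta_v)\ge cv^{m+1}\quad\text{if }y\le y_-/2. \tag{11}$$

In (b), $A(\vartheta_{w'})\ge(c_0^2w)^m\ge(4v/c_0^2)^m$, so (10) applies. In (c), $A(\vartheta_w)\le(c_0^2v/4)^m\le y_-/2$, so (11) applies. The first claim in (d) is (10) with $v=0$. The second follows from (11) if $y\le y_-/2$, and from the first claim otherwise. ∎

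### A.7 Verification of Examples 1 and 2

Suppose $|A(\theta)-A(\theta_\star)|\le\Lambda|\mu(\theta)-\mu(\theta_\star)|$. Then Assumption 3 holds for some $C_2$, and it holds for any prescribed $C_2$ if $\Lambda$ is small. Indeed, it is automatic when $|1/\theta-1/\theta_\star|\ge1/C_2$, because $A$ takes values in $[0,1]$. Otherwise $1/\theta$ is bounded above and $1/\theta_\star$ is bounded away from zero, so the difference quotient of $z\mapsto z^{1/k}$ between them is bounded.

In Example 1, $|\partial_yl|\le b+2h+2px$, which gives Assumption 1. Moreover,
$$\partial_yg=b+2h\,\mathbb E_\theta(y-D)^+-2p\,\mathbb E_\theta(D-y)^+,\qquad \partial_y^2g=2hF_\theta(y)+2p(1-F_\theta(y)).$$
Write $D=\theta^{-1/k}Z$, where the law of $Z$ does not depend on $\theta$. This shows that $\partial_yg$ is nondecreasing in $\theta$ and is $2\max\{h,p\}$-Lipschitz in $\mu(\theta)$. By strong convexity, $A$ is monotone and is Lipschitz in $\mu(\theta)$ with $\Lambda=\max\{h,p\}/\min\{h,p\}$. Finally, $\partial_yg(0,\vartheta_v)=-b(e^{v/k}-1)$, and $\partial_y^2g$ lies between $2\min\{h,p\}$ and $2\max\{h,p\}$. This gives Definition 1 with $m=1$.

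In Example 2,
$$\partial_yg=\iota\big[y^{1/m}-\iota(\mu(\theta)-\mu(\vartheta_0))\big],\qquad A(\theta)=\min\big\{1,\iota(\mu(\theta)-\mu(\vartheta_0))^+\big\}^m.$$
Thus $A$ is monotone, and we may take $\Lambda=m\iota$. Assumptions 1 and 3 hold for small $\iota$. Definition 1 follows from $\mu(\vartheta_v)=\mu(\vartheta_0)e^{v/k}$. ∎

### A.8 Proof for Lemma 7

Assume $M<\infty$, and let $n_0=6w^{-2}(M+\ln T)$. When $N_t\ge1$, put $\epsilon_t=\ln(\theta_\star B_t/N_t)$. As a function of $s$, the likelihood is proportional to $e^{-N_t\psi(s+\epsilon_t)}$.

By Lemma 1(b) and a union bound over $n\le T$, with probability at least $1-2/T$ we have $N_t\psi(\epsilon_t)<2\ln T$ at all such times $t\le T$. On this event, $N_t\ge n_0$ implies $|\epsilon_t|\le w$ by (1). Then $\psi(s+\epsilon_t)\le4w^2$ for $|s|\le w$, and $\psi(s+\epsilon_t)\ge16w^2/3$ for $|s|\ge5w$. Hence
$$\rho_t(|s|\ge5w)\le\exp\{M-\tfrac43N_tw^2\}\le1/T.$$

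At most $n_0+1$ uncensored observations occur in periods that start with $N_t<n_0$. In the remaining periods, the expected number of samples with $|s|\ge5w$ is at most $T(2/T+1/T)=3$. Every other sample orders at most $A(\theta_\star e^{-5w})$, and (1) completes the proof. ∎

### A.9 Proof for Lemma 8

If $|s|>1$, then $v(\theta)=1$. The two claims follow from Assumption 1 and $u\le1$.

Let $|s|\le1$, and let $f_\theta$ be the demand density. Since $A(\theta)$ is optimal under $\theta$,
$$\Delta(A(\theta),\theta_\star)\le(\mathbb E_{\theta_\star}-\mathbb E_\theta)\big[l(A(\theta),D)-l(A(\theta_\star),D)\big]\le C_1u(\theta)\int(1+x)|f_\theta-f_{\theta_\star}|\,dx.$$
We have $\partial f_\theta(x)/\partial\ln\theta=(1-\theta x^k)f_\theta(x)$, and $\mathbb E_\theta[(1+D)|1-\theta D^k|]$ is bounded on $[\underline\theta/e,e\bar\theta]$. So the integral is at most $C|s|$. The second claim follows from $|1/\theta-1/\theta_\star|\le2|s|/\underline\theta$. ∎

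### A.10 Proof for Lemma 9

Let $x=T\zeta v^2$. The claim is trivial for $x<2$, so assume $x\ge2$. Let $J$ be the least integer with $2^Jv^2\ge24\ln x$, and fix $\lambda'\in(\lambda,1)$.

For the blocks $j<J$, apply Lemma 4 with $q_t=\rho_t(S)$ and $W_t=1/\omega_t$. Lemmas 2(b) and 3 give $\mathbb E\max_{t\in\mathcal T_j}W_t^{\lambda'}\le C$. These blocks contribute at most
$$CT\Big(\frac{2^J}{T\zeta}\Big)^{\lambda'}\le CT\Big(\frac{\ln x}x\Big)^{\lambda'}\le CTx^{-\lambda}.$$

For $t\in\mathcal T_j$ with $j\ge J$, Lemma 2(c) gives
$$\rho_t(S)\le\rho_t(S)^{1/2}\le\sqrt2\,\exp\{V_j^*/2-2^jv^2/24\}.$$
By Lemma 3, these blocks contribute at most $CT\sum_{i\ge0}x^{-2^i}\le CT/x$. ∎
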